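# Universal lower bounds on the non-Gaussianity of trained quantum neural networks with small light cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melchor Hernandez, Girardi, Pastorello and De Palma [arXiv:2412.03182] bounded from above, uniformly in time, the Wasserstein distance between a Gaussian process and a quantum neural network on $m$ qubits trained by gradient flow. We prove lower bounds that no choice of gates can avoid. Consider networks with bounded depth, normalization of order $\sqrt m$, and a uniformly invertible tangent kernel on a fixed training set. For *every* such network of large width, at most times in any bounded interval, the outputs on the training set are at distance at least $c/m$ from *every* Gaussian distribution. For their joint law at two distinct times, this distance has exact order $m^{-1/2}$. The order $1/m$ is attained uniformly in time by suitable networks. No such barrier exists at the two ends of training: for each $\nu$ we construct networks of this kind that are within $O(m^{-\nu})$ of their Gaussian process at $t=0$ and as $t\to\infty$. If the circuit ends with a trainable Euler rotation of each qubit, our constants are polynomial in the size of the light cones. The bounds then extend, with a small loss in the exponent, to small logarithmic depth in the absence of barren plateaus.

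**Contents.** 1. Introduction. 2. Preliminaries. 3. Some facts about local sums. 4. Main results. 5. Fluctuations of the neural tangent kernel. 6. Non-Gaussianity of the trained network. 7. Networks that attain the bound. 8. Conclusions. Appendices A and B.

## 1. Introduction

Much of the theory of deep learning rests on the limit of infinite width, where gradient flow becomes linear and a randomly initialized network stays a Gaussian process throughout training [5, 6]. Quantum neural networks admit a similar limit. Here the model is a circuit on $m$ qubits, and its output $f(\Theta,x)$ is the sum of the expectation values of $m$ single-qubit observables, divided by a normalization $N(m)$. The parameters $\Theta$ are drawn at random and then follow the gradient flow of the quadratic loss on $n$ examples.

Abedi, Beigi and Taghavi [3] proved lazy training for geometrically local circuits of fixed depth. Girardi and De Palma [2] proved convergence to a Gaussian process and allowed the depth to grow. Melchor Hernandez, Girardi, Pastorello and De Palma [1] made this convergence quantitative. At bounded depth with $N(m)\asymp\sqrt m$, their Wasserstein bounds are of order $m^{-1/2}\log m$ at initialization and $m^{-1/4}\log m$ uniformly in time. The analysis has since been extended to physics-informed networks [4]. These results are upper bounds, and the conclusions of [1] ask for lower bounds. Finite-width corrections have been computed perturbatively for random circuits [7, 8], while [9, 10] exhibit departures from the kernel and Gaussian descriptions in other regimes.

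For classical fully connected networks with Gaussian weights, optimal rates are known at initialization [11, 12], and the size of the kernel fluctuations is known for ReLU networks [13]. Upper bounds during training are proved in [14, 15, 16]. Ref. [16] also shows that its rate for forward and backward passes is optimal in general. The lower bounds in these works concern specified models.

A lower bound for one model leaves open whether another does better. This matters for the results of [1], which apply to an arbitrary circuit of finite width. The freedom in the gates is large enough to cancel any fixed number of corrections at initialization, as we show below. We therefore ask how small the time-uniform distance of [1] can be for the *best* circuit.

### 1.1. Our results

Fix a training set, and let $F(t)\in\mathbb R^n$ be the vector of outputs on the training inputs at time $t$. Call a sequence of networks *regular* if its depth is bounded, and both $N(m)^2/m$ and the least eigenvalue of the analytic tangent kernel on the training set are bounded away from zero. The standing assumptions are A1–A3 of Section 2.

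**Theorem 1.1** (One time, informal statement). *For every regular sequence and all $\tau,\alpha>0$ there is $c>0$ such that, for large $m$,*
$$\inf_{\gamma\ \mathrm{Gaussian}}\mathrm d_{\mathrm W}(F(t),\gamma)\ge \frac cm$$
*for all $t\in[0,\tau]$ outside a set of measure at most $\alpha$.*

The formal statement is Theorem 4.1. It holds for the smaller, truncated distance used in [1]. It needs no genericity hypothesis, and the labels are arbitrary. Thus, for regular sequences, neither further assumptions on the gates nor corrections to the mean and covariance can bring the bound of [1] below order $1/m$.

**Theorem 1.2** (Two times, informal statement). *For every regular sequence and fixed $0\le t_1<t_2$, the distance of $(F(t_1),F(t_2))$ from the Gaussian laws has exact order $m^{-1/2}$.*

The formal statement is Theorem 4.2. The next result (Theorem 4.3) shows that the exponent in Theorem 1.1 is optimal, and that the obstruction is caused by the training.

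**Theorem 1.3** (Optimality, informal statement). *For every $\nu$ and every normalized positive definite covariance on a finite input space, some regular sequence with that covariance is within $O(m^{-\nu})$ of its Gaussian process at $t=0$ and as $t\to\infty$. If the covariance is the identity on the training inputs, the supremum over time of the distance has exact order $1/m$.*

The lower bounds rest on the following converse to the concentration of the tangent kernel (Theorem 4.4).

**Theorem 1.4** (Kernel fluctuations, informal statement). *For every regular sequence, the empirical tangent kernel at a training input has variance at least $c/m$, even after any linear function of the outputs is subtracted from it.*

Each parameter appears in one gate, so the outputs contain only first harmonics in each angle. A maximum principle shows that the kernel must contain second harmonics. The residual therefore relaxes at a random rate, and this produces a fourth cumulant that cannot vanish at all times.

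The formal lower bounds apply to a single network of finite width. For general circuits their constants are exponential in the size of the past light cones. They are polynomial if the circuit ends with an Euler rotation of each qubit, whatever precedes it. This reaches the regime of logarithmic depth considered in [1] (Remark 4.5).

The expansion of the dynamics uses the neural tangent hierarchy of Huang and Yau [17] and Dyer and Gur-Ari [18]. Its conversion into cumulants follows the classical treatment of smooth functions of sums [19]. Cancelling cumulants to accelerate a central limit theorem is also classical; for networks at initialization see [14].

Sections 2 and 3 fix the setting, and Section 4 states the results. Section 5 treats the kernel, Section 6 proves the lower bounds, and Section 7 gives the construction. Section 8 lists open questions. The appendices contain two auxiliary lemmas.

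| Symbol | Description | Introduced in |
|---|---|---|
| $m$, $L$, $N(m)$ | width, depth, normalization | §2.1 |
| $\lvert\mathcal M\rvert$, $\lvert\mathcal N\rvert$ | largest future and past light cones | §2.1 |
| $\hat K$, $K$, $\mathcal K_0$ | empirical kernel, analytic kernel and initial covariance on the training set | §2.2 |
| $\lambda$, $1/\eta$ | least and largest eigenvalues of $K$ | §2.2 |
| $\mathrm{NG}^{(s)}$ | distance from the Gaussian laws | §2.3 |
| $\Xi$, $\varepsilon$ | size parameter, and $m^{-1/2}$ | §2.4 |
| $\mathcal H_1$ | functions with only first harmonics | §3 |

*Table 1. Notation.*

## 2. Preliminaries

### 2.1. Quantum neural networks and light cones

We use the model of [1]. The input space $\mathcal X$ is finite, and $\overline X$ is the vector of its elements. The circuit $U(\Theta,x)$ has $L$ layers. Each layer applies one parametric gate to every qubit, and then one- and two-qubit gates on disjoint qubits. These latter gates may depend on $x$, but their positions do not.

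**A1.** The parametric gates are $e^{-i\mathcal G_j\theta_j}$ for $j=1,\dots,Lm$, with $\mathcal G_j=\mathcal G_j^\dagger=\mathcal G_j^{-1}$. The observable $\mathcal O_k$ acts on qubit $k$, is traceless, and has norm at most $1$. The output is
$$f(\Theta,x)=\frac1{N(m)}\sum_{k=1}^mf_k(\Theta,x),\qquad f_k=\langle0^m|U^\dagger\mathcal O_kU|0^m\rangle .$$

**A2.** The initial parameters are independent and uniform on $[0,\pi]$, and $\mathbb Ef_k=0$. The covariance matrix $\overline{\mathcal K}_0$ of $f(\Theta,\overline X)$ has largest diagonal entry $1$.

The past light cone $\mathcal N_k$ consists of the parameters whose gate is joined to output qubit $k$ by a forward path. Set $\mathcal M_j=\{k:j\in\mathcal N_k\}$, and let $|\mathcal N|$ and $|\mathcal M|$ be the largest cardinalities of these sets. Then $L\le|\mathcal N|\le2^{L+1}$ and $|\mathcal M|\le2^L$.

The following condition is optional and only improves the constants.

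**(R)** The last three layers contain only parametric gates. On each qubit their generators are $\sigma_y,\sigma_z,\sigma_y$, and $\mathcal O_k=\sigma_z$.

### 2.2. The neural tangent kernel

Let $X=(x^{(1)},\dots,x^{(n)})$ be the training inputs and $Y\in\mathbb R^n$ the labels. Put
$$F_a=f(\Theta,x^{(a)}),\qquad \hat K_{ab}=\nabla F_a\cdot\nabla F_b,\qquad K=\mathbb E\hat K,\qquad \mathcal K_0=\mathbb E\,FF^T .$$
The kernel $K(x,x')$ at other inputs is defined in the same way.

**A3.** The least eigenvalue $\lambda$ of $K$ is positive.

We absorb the learning rate into time, so that
$$\dot\Theta_t=-\sum_ar_a(t)\nabla F_a(\Theta_t),\qquad r(t)=F(t)-Y,\qquad F(t)=F(\Theta_t).$$
Thus $\dot r=-\hat K(\Theta_t)r$, and $|r(t)|$ is nonincreasing. The natural unit of time is $\eta=1/\|K\|_{\rm op}$.

The Gaussian process of [1] is
$$Z_t=Z_0-K(\overline X,X^T)K^{-1}(1-e^{-tK})(Z_0(X)-Y),\qquad Z_0\sim\mathsf N(0,\overline{\mathcal K}_0).\tag{2.1}$$

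### 2.3. The distance from the Gaussian laws

The truncated distance $\mathrm d_{\mathrm W}^{(s)}(Z,Z')$ is the infimum of $\mathbb E\min\{|Z-Z'|,s\}$ over all couplings. It is at most the Wasserstein distance $\mathrm d_{\mathrm W}$ of order $1$. Define
$$\mathrm{NG}^{(s)}(Z)=\inf_\gamma\mathrm d_{\mathrm W}^{(s)}(Z,\gamma),$$
where $\gamma$ ranges over all Gaussian laws, including degenerate ones. For an affine map $\ell$,
$$\mathrm{NG}^{(1)}(\ell(Z))\le\max\{\mathrm{Lip}(\ell),1/s\}\,\mathrm{NG}^{(s)}(Z).\tag{2.2}$$
The training inputs are distinct by A3. Projecting onto them shows that the quantity estimated in [1] satisfies
$$\mathrm d_{\mathrm W}^{(s)}\big(f(\Theta_t,\overline X),Z_t\big)\ge\mathrm{NG}^{(s)}(F(t)).\tag{2.3}$$

### 2.4. The size parameter

Let $\Xi_0=\max\{3,|\mathcal M|,|\mathcal N|,m/N(m)^2,1/\lambda\}$, and set
$$\Xi=\begin{cases}\Xi_0&\text{if (R) holds},\\ \max\{\Xi_0,3^{|\mathcal N|}\}&\text{otherwise},\end{cases}\qquad\qquad\varepsilon=m^{-1/2}.$$
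Along a regular sequence $\Xi$ is bounded.

The letter $C$ denotes constants that depend only on $n$, $|Y|$ and the numbers $s,\tau,\alpha$ in the statements. We write $a=O(b)$ for $|a|\le\Xi^Cb$. For random variables, $a=O_*(b)$ means $\|a\|_{L^p}\le\Xi^{C_p}b$ for every finite $p$.

## 3. Some facts about local sums

Put $\phi=2\Theta$. Let $\mathcal H_1$ be the span of the functions $e^{i\omega\cdot\phi}$ with $\omega\in\{-1,0,1\}^{Lm}$. Since $e^{-i\mathcal G\theta}=\cos\theta-i\mathcal G\sin\theta$, each $f_k$ belongs to $\mathcal H_1$, with frequencies supported in $\mathcal N_k$. The parameter-shift rule [20] gives $\|\partial_{\theta_j}g\|_\infty\le2\|g\|_\infty$ for $g\in\mathcal H_1$. Parseval's identity gives $K\preceq4|\mathcal N|\mathcal K_0$ (compare [2]). Hence
$$\mathcal K_0\succeq\frac{\lambda}{4|\mathcal N|},\qquad \lambda\le\frac1\eta\le4n|\mathcal N|.\tag{3.1}$$

**Definition 3.1.** A *local sum of weight $j$* is a function $G=\varepsilon^j\sum_{k=1}^mG_k$ with the following properties. Each $G_k$ depends on $O(1)$ parameters, and each parameter enters $O(1)$ of the $G_k$. The $G_k$ and their partial derivatives of any fixed order are uniformly $O(1)$.

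Each $F_a$ has weight $1$. If $G$ and $G'$ have weights $j$ and $j'$, then $\nabla G\cdot\nabla G'$ has weight $j+j'$. Indeed, its $k$th summand is $\sum_{l}\nabla G_k\cdot\nabla G'_l$, which has $O(1)$ nonzero terms.

**Lemma 3.2.** *Let $V$ be a vector of at most $C$ local sums of weight $1$. Its cumulant tensors satisfy*
$$|\kappa_p(V)|\le p!\,\Xi^{Cp}\varepsilon^{p-2}\qquad(p\ge2).\tag{3.2}$$
*A local sum $G$ of weight $j$ satisfies $\sup|G|=O(\varepsilon^{j-2})$ and $G-\mathbb EG=O_*(\varepsilon^{j-1})$.*

*Proof.* Suppose that $m$ variables bounded by $M$ have a dependency graph of maximal degree $D$. By a theorem of Féray, Méliot and Nikeghbali [21, Chapter 9], their sum satisfies
$$|\kappa_p|\le2^{p-1}p^{p-2}m(D+1)^{p-1}M^p.$$
Apply this to $a\cdot V$ for unit vectors $a$, with $M=O(\varepsilon)$ and $D=O(1)$. Polarization costs a factor at most $e^p$ and gives (3.2). The bound on $G-\mathbb EG$ follows by expressing moments through cumulants. The bound on $\sup|G|$ is immediate. ∎

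## 4. Main results

**Theorem 4.1** (One time, formal statement). *Given $n$, $Y$ and $s,\tau,\alpha>0$, there is $C$ with the following property. For every network satisfying A1–A3 and $m\ge\Xi^C$,*
$$\mathrm{NG}^{(s)}\big(F(\eta t)\big)\ge\frac1{\Xi^C\,m}$$
*for all $t\in[0,\tau]$ outside a set of Lebesgue measure at most $\alpha$.*

*Proof.* See Section 6.4. ∎

**Theorem 4.2** (Two times, formal statement). *Given $n$, $Y$ and $s,\tau,\alpha>0$, there is $C$ with the following property. For every network satisfying A1–A3 and $m\ge\Xi^C$, and all $t_1,t_2\in[0,\tau]$ with $t_2-t_1\ge\alpha$,*
$$\frac1{\Xi^C\sqrt m}\le\mathrm{NG}^{(s)}\big(F(\eta t_1),F(\eta t_2)\big)\le\frac{\Xi^C}{\sqrt m}.$$

*Proof.* See Section 6.5. ∎

**Theorem 4.3** (Optimality, formal statement). *Fix an integer $\nu\ge1$, a training set with distinct inputs, and a positive definite matrix $\mathcal C$ indexed by $\mathcal X$ with largest diagonal entry $1$. There is a regular sequence of networks of diverging width, satisfying A1–A3 with $\overline{\mathcal K}_0=\mathcal C$, for which $d_m(t)=\mathrm d_{\mathrm W}(f(\Theta_t,\overline X),Z_t)$ obeys the following bounds for large $m$:*

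1. *$d_m(0)+\limsup_{t\to\infty}d_m(t)\le c_1m^{-\nu}$;*
2. *if $\mathcal C(X,X^T)$ is the identity, then $c_2/m\le\sup_{t\ge0}d_m(t)\le c_1/m$.*

*The depth and the constants $c_1,c_2>0$ may depend on all the fixed data.*

*Proof.* See Section 7. ∎

**Theorem 4.4** (Kernel fluctuations, formal statement). *Assume A1–A2. For $v\in\mathbb R^n$, let $\sigma(v)$ be the $L^2$ distance of $v^T\hat Kv$ from $\mathcal H_1$. Then*
$$\sigma(v)^2\ge\frac{(v^TKv)^2}{2Lm\,|\mathcal N|\,|\mathcal M|^2\,9^{|\mathcal N|-1}}.\tag{4.1}$$
*If (R) holds, then there is an absolute constant $c>0$ such that*
$$\sigma(v)^2\ge\frac cm\,(v^T\mathcal K_0v)^2.\tag{4.2}$$

*Proof.* See Section 5. ∎

Equality holds in (4.1) for the depth-one network $f=\sqrt{2/m}\sum_k\cos2\theta_k$. By (3.1), under A1–A3 we have in both cases
$$m\,\sigma(v)^2\ge\Xi^{-C}\qquad\text{for every unit vector }v.\tag{4.3}$$

**Remark 4.5.** Suppose that (R) holds, that $\lambda$ is bounded below, and that $L\le\delta\log_2m$ and $N(m)\ge2^{-c_0L}\sqrt m$, as in [1, §2.7]. Then $\Xi\le m^{c'\delta}$ for large $m$, where $c'$ depends only on $c_0$. For small $\delta$, Theorem 4.1 gives the lower bound $m^{-1-Cc'\delta}$. Theorem 4.2 places the two-time distance between $m^{-1/2-Cc'\delta}$ and $m^{-1/2+Cc'\delta}$.

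## 5. Fluctuations of the neural tangent kernel

We prove Theorem 4.4. In this section $\partial_l=\partial/\partial\phi_l$. Let $g=v\cdot F$ and $\Gamma=v^T\hat Kv=4\sum_l(\partial_lg)^2$. For each $j$ write
$$g=g_j+B_je^{i\phi_j}+\overline{B_j}e^{-i\phi_j},$$
where $g_j$ and $B_j$ do not depend on $\phi_j$. Then $v^TKv=8\sum_j\|B_j\|_2^2$. The coefficient of $e^{2i\phi_j}$ in $\Gamma$ is $4Q_j$, where
$$Q_j=\sum_{l\ne j}(\partial_lB_j)^2-B_j^2.$$
Therefore
$$\sum_{\omega:\,|\omega_j|=2}|\widehat\Gamma(\omega)|^2=32\|Q_j\|_2^2.\tag{5.1}$$

### 5.1. Arbitrary circuits

Suppose that $B_j\not\equiv0$, and consider a point where $|B_j|$ is maximal. There $\operatorname{Re}(\overline{B_j}\partial_lB_j)=0$, so $\partial_lB_j=i\beta_lB_j$ with $\beta_l$ real. At that point
$$Q_j=-\Big(1+\sum_l\beta_l^2\Big)B_j^2.$$
It follows that $\|Q_j\|_\infty\ge\|B_j\|_2^2$.

The function $B_j$ has at most $D=|\mathcal M|3^{|\mathcal N|-1}$ frequencies, so $Q_j$ has at most $D^2$. By the Cauchy–Schwarz inequality, $\|Q_j\|_2\ge\|Q_j\|_\infty/D$.

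A frequency of $\Gamma$ is a sum of two frequencies of $g$. It therefore has at most $|\mathcal N|$ entries equal to $\pm2$. Summing (5.1) over $j$ gives
$$|\mathcal N|\,\sigma(v)^2\ge\frac{32}{D^2}\sum_j\|B_j\|_2^4\ge\frac{32}{D^2Lm}\Big(\frac{v^TKv}8\Big)^2.$$
This is (4.1).

### 5.2. Circuits that end with Euler rotations

Under (R) we have $g=\sum_k\mathbf n_k\cdot\mathbf b_k$. Here $\mathbf b_k\in\mathbb R^3$ is a linear combination of the Bloch vectors of qubit $k$ before the last three layers. After a harmless change of sign of the last three angles of that qubit,
$$\mathbf n_k=R_y(\phi_3)R_z(\phi_2)R_y(\phi_1)e_z,$$
where $R_y,R_z$ are rotations of $\mathbb R^3$ and $\phi_1$ belongs to the last layer.

Fix $k$, write $\mathbf b=\mathbf b_k$, and let $j$ be the index of $\phi_1$. Let $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ be the image of $(e_x,e_y,e_z)$ under $R_y(\phi_3)R_z(\phi_2)$, and put $\mathbf c=\mathbf e_3-i\mathbf e_1$. Then
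$$2B_j=\mathbf c\cdot\mathbf b,\qquad2\partial_{\phi_3}B_j=\mathbf c\cdot(\mathbf b\times e_y),\qquad2\partial_{\phi_2}B_j=-i\,\mathbf e_2\cdot\mathbf b.$$
All other derivatives act only on $\mathbf b$. Consequently
$$4Q_j=\mathbf c^TM\mathbf c-(\mathbf e_2\cdot\mathbf b)^2\tag{5.2}$$
for a real symmetric matrix $M$ that does not depend on $\phi_2,\phi_3$.

We claim that, for any real symmetric $M$, the right side of (5.2) vanishes identically only if $\mathbf b=0$. The vector $\mathbf e_3$ ranges over the unit circle of the $xz$-plane, and $\mathbf e_1$ over all unit vectors orthogonal to it. Vanishing of the imaginary part gives $\mathbf e_1^TM\mathbf e_3=0$. Every vector of that plane is thus an eigenvector, so $M=\mu I+\mu'e_ye_y^T$. The real part then gives
$$(\mathbf e_2\cdot\mathbf b)^2=-\mu'(\mathbf e_1\cdot e_y)^2.$$
Taking $\mathbf e_2=e_y$ shows that $\mathbf b$ lies in the $xz$-plane. Taking $\mathbf e_1=e_y$ shows that $(\mathbf e_2\cdot\mathbf b)^2$ is constant on the unit circle of that plane. Hence $\mathbf b=0$.

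The functions $\mathbf c^TM\mathbf c$ form a finite-dimensional real subspace of $L^2(d\phi_2\,d\phi_3)$. By compactness of the unit sphere, the distance of $(\mathbf e_2\cdot\mathbf b)^2$ from this subspace is at least $c|\mathbf b|^2$. Thus $\|Q_j\|_2^2\ge c\,\mathbb E|\mathbf b_k|^4$, with a new absolute constant $c$.

A frequency of $g$ involves at most one parameter of the last layer. The sums (5.1) for these $m$ parameters therefore run over disjoint sets, and
$$\sigma(v)^2\ge c\sum_k\mathbb E|\mathbf b_k|^4\ge\frac cm\Big(\sum_k\mathbb E|\mathbf b_k|^2\Big)^2.$$
Averaging over the last layer shows that the variables $\mathbf n_k\cdot\mathbf b_k$ are orthogonal. Hence $\sum_k\mathbb E|\mathbf b_k|^2\ge\mathbb Eg^2$, which proves (4.2). ∎

## 6. Non-Gaussianity of the trained network

Throughout this section we assume A1–A3 and $m\ge\Xi^C$ with $C$ large.

### 6.1. Expansion of the dynamics

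Define
$$\hat K^{(3)}_{abc}=\nabla F_c\cdot\nabla\hat K_{ab},\qquad\hat K^{(4)}_{abcd}=\nabla F_d\cdot\nabla\hat K^{(3)}_{abc}.$$
These are local sums of weights $3$ and $4$. The tensors $K^{(3)}=\varepsilon^{-1}\mathbb E\hat K^{(3)}$ and $K^{(4)}=\varepsilon^{-2}\mathbb E\hat K^{(4)}$ are $O(1)$. Square brackets will denote contraction of the last indices.

Collect the initial data in the vector $V=(u,A,A')$, where
$$u=r(0),\qquad A=\varepsilon^{-1}\big(\hat K(\Theta_0)-K\big),\qquad A'=\varepsilon^{-2}\big(\hat K^{(3)}(\Theta_0)-\mathbb E\hat K^{(3)}\big).$$
Lemma 3.2 applies to $V$. Let $\Sigma$ be its covariance, and put $\chi_3=\varepsilon^{-1}\kappa_3(V)$ and $\chi_4=\varepsilon^{-2}\kappa_4(V)$. All three are $O(1)$.

For any triple $w=(u,A,A')$ with $A$ symmetric, and any $t\ge0$, define successively
$$\begin{aligned}
p_0(t)&=e^{-tK}u,\\
k_1(t)&=A-\int_0^tK^{(3)}[p_0(t')]\,dt',\\
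p_1(t)&=-\int_0^te^{-(t-t')K}k_1(t')p_0(t')\,dt',\\
k_2(t)&=-\int_0^t\Big(K^{(3)}[p_1(t')]+A'[p_0(t')]-\int_0^{t'}K^{(4)}[p_0(t'),p_0(t'')]\,dt''\Big)dt',\\
p_2(t)&=-\int_0^te^{-(t-t')K}\big(k_1p_1+k_2p_0\big)(t')\,dt'.
\end{aligned}\tag{6.1}$$
Each $p_j(t;w)$ is a homogeneous polynomial of degree $j+1$ in $w$.

**Lemma 6.1.** *Uniformly for $0\le t\le\eta\tau$,*
$$r(t)=p_0(t;V)+\varepsilon p_1(t;V)+\varepsilon^2p_2(t;V)+O_*(\varepsilon^3).$$

*Proof.* Along the flow, $\frac d{dt}\hat K=-\hat K^{(3)}[r]$ and $\frac d{dt}\hat K^{(3)}=-\hat K^{(4)}[r]$. The next kernel in this hierarchy has weight $5$, so it is uniformly $O(\varepsilon^3)$. Since $|r(t)|\le|u|$ and $\eta\tau=O(1)$, Lemma 3.2 gives $\hat K^{(4)}(\Theta_t)=\varepsilon^2K^{(4)}+O_*(\varepsilon^3)$. Integrating twice,
$$\hat K(\Theta_t)-K=\varepsilon A-\int_0^t(\varepsilon K^{(3)}+\varepsilon^2A')[r(t')]\,dt'+\varepsilon^2\int_0^t\!\!\int_0^{t'}K^{(4)}[r(t'),r(t'')]\,dt''dt'+O_*(\varepsilon^3).$$
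We also have
$$r(t)=p_0(t)-\int_0^te^{-(t-t')K}\big(\hat K(\Theta_{t'})-K\big)r(t')\,dt',$$
and $\|e^{-tK}\|\le1$. Together these identities give $r=p_0+O_*(\varepsilon)$. Substituting back gives $\hat K=K+\varepsilon k_1+O_*(\varepsilon^2)$, and then $r=p_0+\varepsilon p_1+O_*(\varepsilon^2)$. A second substitution gives $\hat K=K+\varepsilon k_1+\varepsilon^2k_2+O_*(\varepsilon^3)$, and then the claim. ∎

### 6.2. A witness of non-Gaussianity

Fix a unit vector $v\in\mathbb R^n$ and put $P_j(w)=v\cdot p_j(t;w)$. Write $P_0(w)=a\cdot w$ and $P_1(w)=\frac12w^THw$ with $H$ symmetric, and let $b=\Sigma a$. For every $t\ge0$ define
$$\Phi(t)=\frac1{24}\chi_4[a,a,a,a]+\frac12\chi_3[a,a,Hb]+P_2(b)+\frac12(Hb)^T\Sigma\,Hb.\tag{6.2}$$
This expression is homogeneous of degree $4$ in the triple $(P_0,P_1,P_2)$.

**Lemma 6.2.** *For $0\le t\le\eta\tau$,*
$$\mathrm{NG}^{(s)}(F(t))\ge\Xi^{-C}\varepsilon^2|\Phi(t)|-\Xi^C\varepsilon^3.$$

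*Proof.* Let $\varphi(\xi)=\mathbb Ee^{i\xi\,v\cdot r(t)}$, and put $z=i\xi$ with $|\xi|\le2$. By (3.2), the cumulant series $\Lambda(\zeta)$ of $V$ converges on a complex ball of radius $\Xi^{-C}/\varepsilon$, where $\mathbb Ee^{\zeta\cdot V}=e^{\Lambda(\zeta)}$. We have $|a|\le1$ and $a^T\Sigma a\le n$, so $|e^{\Lambda(za)}|\ge e^{-2n-1}$.

For a polynomial $P$ set $\langle P\rangle=e^{-\Lambda(za)}\,\mathbb E[e^{za\cdot V}P(V)]$. Lemma 6.1 and Taylor's formula give, for a suitable branch of the logarithm,
$$\log\varphi(\xi)=\Lambda(za)+\varepsilon z\langle P_1\rangle+\varepsilon^2z\langle P_2\rangle+\frac{\varepsilon^2z^2}2\big(\langle P_1^2\rangle-\langle P_1\rangle^2\big)+O(\varepsilon^3).\tag{6.3}$$

The cumulants of the functional $\langle\cdot\rangle$ are the derivatives of $\Lambda$ at $za$. The first two are
$$\mu_z=\mathbb EV+zb+\frac{\varepsilon z^2}2\chi_3[a,a]+O(\varepsilon^2),\qquad\Sigma_z=\Sigma+\varepsilon z\chi_3[a]+O(\varepsilon^2).$$
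The third and fourth are $O(\varepsilon)$. Hence
$$\begin{aligned}
\langle P_1\rangle&=\tfrac12\mu_z^TH\mu_z+\tfrac12\operatorname{tr}(H\Sigma_z),\\
\langle P_2\rangle&=P_2(\mu_z)+\tfrac12\operatorname{tr}\big(\nabla^2P_2(\mu_z)\Sigma\big)+O(\varepsilon),\\
\langle P_1^2\rangle-\langle P_1\rangle^2&=(H\mu_z)^T\Sigma H\mu_z+\tfrac12\operatorname{tr}\big((H\Sigma)^2\big)+O(\varepsilon).
\end{aligned}$$
Up to errors $O(\varepsilon^2)$, $O(\varepsilon)$ and $O(\varepsilon)$ respectively, these are real polynomials in $z$. Their terms of highest degree are
$$\tfrac\varepsilon2\chi_3[a,a,Hb]\,z^3,\qquad P_2(b)\,z^3,\qquad(Hb)^T\Sigma Hb\;z^2.$$

Up to $O(\varepsilon^3)$, the right side of (6.3) is therefore a real polynomial in $z$ of degree at most $4$. It has no constant term, and its coefficient of $z^4$ is $\varepsilon^2\Phi(t)$. Taking real parts,
$$\log|\varphi(\xi)|=-c\,\xi^2+\varepsilon^2\Phi(t)\,\xi^4+O(\varepsilon^3),$$
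where $c=\frac12a^T\Sigma a+O(\varepsilon)$ does not depend on $\xi$. In particular $|\varphi(1)|\ge e^{-n}$, and
$$|\varphi(2)|-|\varphi(1)|^4=|\varphi(1)|^4\big(12\varepsilon^2\Phi(t)+O(\varepsilon^3)\big).$$

The left side vanishes for every Gaussian law. Since $|e^{i\xi x}-e^{i\xi y}|\le2\min\{|x-y|,1\}$ for $|\xi|\le2$, its absolute value is at most $10\,\mathrm{NG}^{(1)}(v\cdot r(t))$. Now apply (2.2). ∎

### 6.3. The witness cannot vanish identically

The first three terms of (6.2) have no evident sign. We separate them from the last by evaluating $\Phi$ at a late time. This concerns only the explicit function (6.2), and does not require Lemma 6.1 to hold at that time.

**Lemma 6.3.** *There are a unit vector $v$ and a time $t_*\le\Xi^C$ such that $e^{4\lambda t_*}\Phi(t_*)\ge1$.*

*Proof.* Let $\delta\in(0,1)$ be chosen later. The implied constants below do not depend on $\delta$.

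*Choice of $t_*$ and $v$.* The matrix $K-\lambda$ has at most $n-1$ nonzero eigenvalues. Hence one of the intervals $(\delta^{2j+2},\delta^{2j})$ with $0\le j<n$ contains none of them. For this $j$, put $t_*=\delta^{-2j-1}$, so that $\delta t_*\ge1$. Let $\Pi$ be the spectral projector of $K-\lambda$ onto $[0,\delta/t_*]$, and let $S(t)=e^{-t(K-\lambda)}$. For $t\le t_*$ we have $\|S(t)-\Pi\|\le\delta+e^{-t/(\delta t_*)}$. Therefore
$$\int_0^{t_*}\|S(t)-\Pi\|\,dt\le2\delta t_*.\tag{6.4}$$
Choose $v$ in the range of $\Pi$ to be a unit eigenvector of $\Pi\mathcal K_0\Pi$. By (3.1),
$$\Pi\mathcal K_0v=\rho v,\qquad\rho\ge\Xi^{-C}.\tag{6.5}$$

*Asymptotics of the polynomials.* Put $q_j=e^{\lambda t}p_j$, and define the symmetric matrices
$$A_\infty(w)=A-K^{(3)}[K^{-1}u],\qquad M(w)=\Pi A_\infty(w)\Pi.$$
Both are linear in $w$. Let $|w|\le1$. From (6.1) we obtain, in this order,
$$k_1=A_\infty+O(e^{-\lambda t}),\qquad q_1=O(t),\qquad k_2=O(1),$$
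uniformly in $t\ge0$. Using (6.4), for $t\le t_*$,
$$q_1(t)=-\int_0^tS(t-t')k_1(t')S(t')u\,dt'=-tMu+O(\delta t_*).$$
Using (6.4) again,
$$q_2(t_*)=-\int_0^{t_*}S(t_*-t)(k_1q_1+k_2q_0)(t)\,dt=\tfrac12t_*^2M^2u+O(\delta t_*^2).$$
Also $|S(t_*)v-v|\le\delta$. Thus, at time $t_*$ and up to $O(\delta)$ in each coefficient,
$$e^{\lambda t_*}P_0=v\cdot u,\qquad\frac{e^{\lambda t_*}P_1}{t_*}=-v^TMu,\qquad\frac{e^{\lambda t_*}P_2}{t_*^2}=\tfrac12v^TM^2u.$$

*Positivity.* Let $b_*=\operatorname{Cov}(V,v\cdot u)$ and $M_*=M(b_*)$. The first component of $b_*$ is $\mathcal K_0v$. The first two terms of (6.2) contribute $O(t_*)$ to $e^{4\lambda t_*}\Phi(t_*)$. The last term is half the variance of the derivative of $P_1$ at $V$ in the direction $b$. We obtain
$$\frac{e^{4\lambda t_*}\Phi(t_*)}{t_*^2}=\frac12v^TM_*^2\mathcal K_0v+\frac12\operatorname{Var}\big(v^TM_*u+v^TM(V)\mathcal K_0v\big)+O(\delta).$$

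By (6.5), the first term equals $\frac\rho2|M_*v|^2\ge0$. The variable in the second term is $\rho\,v^TAv$ plus a linear function of $u$. The entries of $u$ and the constants belong to $\mathcal H_1$. Its variance is therefore at least $\rho^2m\,\sigma(v)^2$, which is at least $\Xi^{-C}$ by (4.3). Hence
$$e^{4\lambda t_*}\Phi(t_*)\ge t_*^2\,(\Xi^{-C}-\Xi^{C}\delta).$$
Take $\delta=\Xi^{-C'}$ with $C'$ large, and recall that $\delta^{-1}\le t_*\le\delta^{-2n}$. ∎

### 6.4. Proof of Theorem 4.1

Fix $v$ as in Lemma 6.3. Let $\mathcal E_d$ be the set of functions annihilated by some product of $d$ operators $\partial_t+\mu$ with $0\le\mu\le d/\eta$. The function $e^{-\lambda t}$ and the entries of $S(t)$ lie in $\mathcal E_n$. Sums, products, integration from $0$ and convolution with entries of $S$ map $\mathcal E_d$ into $\mathcal E_{d'}$, where $d'$ depends only on $d$ and $n$.

By (6.1), the coefficients of $q_0,q_1,q_2$ arise from a bounded number of these operations. By homogeneity, so does $e^{4\lambda t}\Phi(t)$. It thus lies in $\mathcal E_d$ for some $d=d(n)$.

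Apply Lemma A.1 to $\psi(t)=e^{4\lambda\eta t}\Phi(\eta t)$, whose exponents lie in $[0,d]$. We have $\psi(t_*/\eta)\ge1$ and $t_*/\eta\le\Xi^C$. It follows that $\sup_E|\psi|\ge\Xi^{-C}$ for every $E\subset[0,\tau]$ of measure at least $\alpha$. The set where $|\psi|<\frac12\Xi^{-C}$ therefore has measure less than $\alpha$ in $[0,\tau]$.

Since $\lambda\eta\le1$, outside this set $|\Phi(\eta t)|\ge\frac12e^{-4\tau}\Xi^{-C}$. Lemma 6.2 gives the theorem once $m$ exceeds a large enough power of $\Xi$. ∎

### 6.5. Proof of Theorem 4.2

*Lower bound.* Now let $v$ be a unit vector with $Kv=\lambda v$. By Lemma 6.1,
$$Z:=\varepsilon^{-1}v\cdot\big(e^{\lambda\eta t_2}r(\eta t_2)-e^{\lambda\eta t_1}r(\eta t_1)\big)=Q(V)+O_*(\varepsilon),$$
where
$$Q(w)=-\int_{\eta t_1}^{\eta t_2}v^Tk_1(t;w)S(t)u\,dt=:\tfrac12w^THw.$$
By (3.2), the moments of $V$ up to order $8$ agree within $O(\varepsilon)$ with those of $G\sim\mathsf N(\mathbb EV,\Sigma)$. The standard formula for Gaussian quadratic forms gives
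$$\kappa_4(Q(G))=3\operatorname{tr}\big((H\Sigma)^4\big)+12\,|\Sigma^{1/2}H\Sigma H\,\mathbb EV|^2\ge3\|\Sigma^{1/2}H\Sigma^{1/2}\|_{\rm op}^4.$$

Let $\zeta_1$ be the component of $v^TAv$ orthogonal to $\mathcal H_1$, and let $\zeta_2=v^T\mathcal K_0^{-1}F(0)$. Both are centered. By Cauchy–Schwarz, $b_i=\mathbb E[\zeta_iV]$ has the form $\Sigma^{1/2}y_i$ with $|y_i|\le\|\zeta_i\|_2$. The first component of $b_1$ is $0$, and that of $b_2$ is $v$. Polarizing $Q$, we find
$$b_1^THb_2=-\eta(t_2-t_1)\,\mathbb E[\zeta_1v^TAv]=-\eta(t_2-t_1)\|\zeta_1\|_2^2.$$
Thus $\|\Sigma^{1/2}H\Sigma^{1/2}\|_{\rm op}\ge\eta\alpha\|\zeta_1\|_2/\|\zeta_2\|_2$. By (3.1) and (4.3), we conclude that $\kappa_4(Z)\ge\Xi^{-C}$.

Couple $Z$ with any Gaussian variable $Z'$, and suppose that $\beta=\mathbb E\min\{|Z-Z'|,1\}\le\frac14$. Then $|Z'|\le1+2\|Z\|_2$ with probability at least $\frac12$. The mean and variance of $Z'$ are therefore $O(1)$. By Cauchy–Schwarz,
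$$\mathbb E|Z-Z'|^4\le\mathbb E\big[\min\{|Z-Z'|,1\}(1+|Z-Z'|^4)\big]=O(\beta^{1/2}).$$
Since $\kappa_4(Z')=0$, this gives $\kappa_4(Z)=O(\beta^{1/8})$. Hence $\mathrm{NG}^{(1)}(Z)\ge\Xi^{-C}$. Finally, $Z$ is an affine function of $(F(\eta t_1),F(\eta t_2))$ with Lipschitz constant $O(1/\varepsilon)$, so (2.2) gives the lower bound.

*Upper bound.* By Lemma 6.1, the pair is within $O(\varepsilon)$ in $L^1$ of a $\sqrt2$-Lipschitz affine function of $F(0)$. It suffices to show that $\tilde F=\mathcal K_0^{-1/2}F(0)$ is within $O(\varepsilon)$ of a standard Gaussian in $\mathrm d_{\mathrm W}$.

We use [22, Proposition 3.1]. Suppose that $\mathbb E[\tilde F_a\,h(\tilde F)]=\sum_b\mathbb E[T_{ab}\,\partial_bh(\tilde F)]$ for all $a$ and all smooth $h$. Then the Wasserstein distance of order $2$ from $\tilde F$ to the standard Gaussian is at most $(\mathbb E\|T-I\|_{\rm HS}^2)^{1/2}$.

Integration by parts on the parameter torus gives this identity with
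$$T_{ab}=\nabla(-\Delta)^{-1}\tilde F_a\cdot\nabla\tilde F_b,\qquad\mathbb ET=I.$$
Integrating the bound $\|e^{t\Delta}f_k\|_\infty\le\min\{1,3^{|\mathcal N|}e^{-4t}\}$ gives $\|(-\Delta)^{-1}f_k\|_\infty\le|\mathcal N|$. Hence $(-\Delta)^{-1}\tilde F_a$ has weight $1$ and $T_{ab}$ has weight $2$. Lemma 3.2 gives $T-I=O_*(\varepsilon)$. ∎

## 7. Networks that attain the bound

We prove Theorem 4.3. In this section constants may depend on all the fixed data.

We use the Edgeworth expansion in weighted variation [23, Theorem 19.5]. Consider bounded, centered i.i.d. vectors with nonsingular covariance, and suppose that some convolution power of their law has a nonzero absolutely continuous part. Let $\mathsf P_J$ be the law of the sum of $J$ of them divided by $\sqrt J$. For each integer $p\ge3$,
$$\int(1+|x|^p)\,d\Big|\mathsf P_J-\mathsf E_0-\sum_{j=1}^{p-2}J^{-j/2}\mathsf E_j\Big|=o\big(J^{-(p-2)/2}\big).\tag{7.1}$$
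Here $\mathsf E_0$ is the limiting Gaussian law. Each $\mathsf E_j$ is a polynomial multiple of $\mathsf E_0$, and vanishes when the cumulants of orders $3,\dots,j+2$ do.

### 7.1. The circuit

Lemma B.1 provides a function
$$h(\vartheta)=\sum_{I\subset\{1,\dots,k\},\ |I|\text{ odd}}h_I\prod_{i\in I}\cos2\vartheta_i$$
with variance $1$ and vanishing cumulants of orders $3,\dots,2\nu+2$. Put $h_{\max}=\max|h_I|$ and $\beta=\mathbb E|\nabla h|^2$. Order $\mathcal X$ with the training inputs first, and write $\mathcal C=RR^T$ with $R$ lower triangular. Then $|R_{xa}|\le1$.

For each column $a$ of $R$, take $J$ disjoint copies of the following block. It has $k$ register qubits and one ancilla for each set $I$.

1. The first layer applies $e^{-i\vartheta_i\sigma_y}$ to register qubit $i$. All other parametric gates have generator $\sigma_z$.
2. CNOT gates, one per layer, write the parity of the qubits in $I$ on ancilla $I$.
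3. The last layer applies to each ancilla an input-dependent rotation about the $y$-axis, by the angle $\arccos R_{xa}$.
4. The observable is $(h_I/h_{\max})\sigma_z$ on ancilla $I$, and $0$ on the register.

The $\sigma_z$ rotations only change phases in the computational basis. Before step 3, the value of each ancilla is a function of the register. Its reduced state is thus diagonal, with $\langle\sigma_z\rangle=\prod_{i\in I}\cos2\vartheta_i$. With $N(m)=\sqrt J/h_{\max}$ we obtain
$$f(\Theta,x)=\sum_aR_{xa}\,g_a,\qquad g_a=J^{-1/2}\sum_{j=1}^Jh(\vartheta^{a,j}).$$
The width is proportional to $J$, the depth is fixed, the covariance is $\mathcal C$, and the analytic kernel is $\beta\mathcal C$. The sequence is regular and satisfies A1–A3. By (7.1) with $p=2\nu+2$,
$$\mathrm d_{\mathrm W}(g_a,\mathsf N(0,1))\le Cm^{-\nu}.\tag{7.2}$$

### 7.2. The two ends of training

The bound on $d_m(0)$ follows from (7.2) and the independence of the $g_a$.

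The loss involves only $g_1,\dots,g_n$. The other $g_a$ do not move and are independent of $F(t)$. Moreover,
$$f(\Theta_t,\overline X)=K(\overline X,X^T)K^{-1}F(t)+\sum_{a>n}R_{\cdot a}\,g_a.$$
By (2.1), $Z_t$ has the same form, with $Z_t(X)$ in place of $F(t)$ and independent standard Gaussians in place of the $g_a$. Therefore
$$d_m(t)\le C\,\mathrm d_{\mathrm W}(F(t),Z_t(X))+Cm^{-\nu}.\tag{7.3}$$

Let $\Omega=\{|V|\le m^{1/4}\}$. Since $V=O_*(1)$, the probability of $\Omega^c$ decays faster than every power of $m$. As long as $\hat K(\Theta_t)\succeq\lambda/2$, the bound $\sup|\hat K^{(3)}|\le C\varepsilon$ gives
$$|r(t)|\le e^{-\lambda t/2}|u|,\qquad\|\hat K(\Theta_t)-K\|\le C\varepsilon|V|.\tag{7.4}$$
On $\Omega$ the last quantity is at most $\lambda/4$ for large $m$. By continuity, (7.4) then holds on $\Omega$ for all $t$. Thus $\limsup_{t\to\infty}\mathbb E|r(t)|\le\mathbb E[|u|\mathbf 1_{\Omega^c}]$. Since $Z_t(X)\to Y$ in $L^1$, (7.3) proves the first assertion.

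### 7.3. The time-uniform bound

The lower bound in the second assertion follows from Theorem 4.1 and (2.3). For the upper bound, the training outputs $F_a=g_a$ now evolve independently. By (7.3) we may assume $n=1$, so that $K=\lambda=\beta$.

Shifting every $\vartheta_i$ by $\pi/2$ preserves the initial law and changes the sign of $h$. Hence $\mathbb E\hat K^{(3)}=0$, and $u$ and $A$ are uncorrelated. On $\Omega$, integrating the hierarchy with (7.4) gives
$$|\hat K^{(3)}(\Theta_t)|\le C\varepsilon^2|V|,\qquad|\hat K(\Theta_t)-\lambda-\varepsilon A|\le C\varepsilon^2|V|^2.$$
Since $r(t)=u\exp(-\int_0^t\hat K)$, on $\Omega$ we obtain
$$|r(t)-e^{-\lambda t}u(1-\varepsilon tA)|\le C\varepsilon^2|V|^3(t+t^2)e^{-\lambda t/2}.$$
On $\Omega^c$ the left side is at most $C(1+|V|^2)$. Its expectation is therefore at most $C\varepsilon^2$, uniformly in $t$.

By Section 5.1, $|\nabla h|^2\notin\mathcal H_1$, so $1$, $h$ and $|\nabla h|^2$ are linearly independent. The pair $(h,|\nabla h|^2)$ thus has nonsingular covariance, and the ranges of its differentials span $\mathbb R^2$. The sum of two independent copies is then a submersion at some point, so its law has a nonzero absolutely continuous part. Hence (7.1) applies to $(u+Y,A)$.

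Let $(u_G,A_G)$ be the Gaussian vector with the mean and covariance of $(u,A)$. Its components are independent. Let $\ell$ be $1$-Lipschitz with $\ell(0)=0$, and put
$$\Psi(u,A)=\ell(u(1-\varepsilon tA))-\ell(u).$$
Since $|\Psi|\le\varepsilon t|uA|$, formula (7.1) with $p=3$ gives $|\mathbb E\Psi(u,A)-\mathbb E\Psi(u_G,A_G)|\le C\varepsilon^2t$.

The function $\omega(x)=\mathbb E\ell(xu_G)$ is $C$-Lipschitz. Differentiating the density of $xu_G$ shows that $|\omega''|\le C$ on $[\frac12,\frac32]$. Therefore $|\omega(1-x)-\omega(1)+x\omega'(1)|\le Cx^2$ for all real $x$. As $\mathbb EA_G=0$, we get $|\mathbb E\Psi(u_G,A_G)|\le C\varepsilon^2t^2$.

Combining these estimates with (7.2),
$$\mathrm d_{\mathrm W}\big(r(t),e^{-\lambda t}u_G\big)\le C\varepsilon^2+Ce^{-\lambda t}\big(\varepsilon^2(t+t^2)+m^{-\nu}\big)\le\frac Cm$$
for all $t\ge0$. By (7.3), the proof is complete. ∎

## 8. Conclusions

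For regular sequences of networks, we have determined how far the results of [1] can be improved by the choice of the circuit. At initialization and at the end of training, any polynomial rate can be achieved. Uniformly in time, the best possible rate is $1/m$. For the joint law of the training outputs at two times, the rate is $m^{-1/2}$ for every circuit.

Two questions remain open.

- Without (R), the bound (4.1) loses a factor exponential in $|\mathcal N|$. A polynomial bound would extend Remark 4.5 to circuits with an arbitrary last layer.
- The depth in Theorem 4.3 depends on $\nu$. We have not determined the best rate at initialization for a given depth.

## Appendix A. Exponential polynomials

**Lemma A.1.** *Let $\psi$ solve $\prod_{j=1}^d(\partial_t+\mu_j)\psi=0$, where $0\le\mu_j\le d$. Let $E\subset[0,\tau]$ have measure at least $\alpha>0$. Then, for every $t\ge0$,*
$$|\psi(t)|\le C(d,\tau,\alpha)\,(2t+2)^d\sup_E|\psi|.$$

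*Proof.* The Turán–Nazarov inequality [24] states that a linear combination $\psi$ of $d$ exponentials $e^{-\mu_jt}$ satisfies
$$\sup_I|\psi|\le e^{|I|\max|\mu_j|}\big(c\,|I|/|E|\big)^{d-1}\sup_E|\psi|$$
for every interval $I\supset E$, with an absolute constant $c$. It extends to repeated $\mu_j$, because solutions of the differential equation depend continuously on its coefficients. Take $I=[0,\max\{\tau,d\}]$. It remains to prove that $|\psi(t)|\le(2t+2)^d\sup_{[0,d]}|\psi|$.

Fix $t_0\in[0,1)$. The sequence $\psi_k=\psi(t_0+k)$ is annihilated by $\prod_j(\mathsf S-e^{-\mu_j})$, where $\mathsf S$ is the shift. We show by induction on $d$ that any such sequence satisfies $|\psi_k|\le(2k+2)^dM$, where $M=\max_{i<d}|\psi_i|$.

This is clear for $d=1$. In general, the induction hypothesis gives $|\psi_{i+1}-e^{-\mu_1}\psi_i|\le2M(2i+2)^{d-1}$. Since $e^{-\mu_1}\le1$, summing over $i<k$ gives $|\psi_k|\le M+M(2k)^d\le(2k+2)^dM$. ∎

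## Appendix B. A block with Gaussian moments

**Lemma B.1.** *Let $c_i=\cos2\vartheta_i$ with independent uniform $\vartheta_i\in[0,\pi]$. For every $\nu\ge1$ there is an odd multilinear polynomial in finitely many $c_i$ with variance $1$ and vanishing cumulants of orders $3,\dots,2\nu+2$.*

*Proof.* The odd cumulants of an odd polynomial vanish by symmetry. For a random variable $Z$ write $\boldsymbol\kappa(Z)=(\kappa_{2j}(Z))_{j=2}^{\nu+1}$.

The moment generating function of $c_1$ is the Bessel function $I_0(z)=\prod_l(1+z^2/z_l^2)$, with all $z_l$ real. Hence every even cumulant of $c_1$ is nonzero. The map
$$(x_1,\dots,x_\nu)\mapsto\boldsymbol\kappa\Big(\sum_lx_lc_l\Big)=\Big(\kappa_{2j}(c_1)\sum_lx_l^{2j}\Big)_{j=2}^{\nu+1}$$
has nonzero Jacobian at points with distinct positive coordinates, by the Vandermonde formula. Its image therefore contains a nonempty open set $\mathcal U$. It suffices to find an odd multilinear $h_0$ with $\boldsymbol\kappa(h_0)\in-\mathcal U$. We can then add a suitable $\sum_lx_lc_l$ in new variables and normalize.

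First, some symmetric variable $Z$ with all moments finite has $\boldsymbol\kappa(Z)\in-\mathcal U$. To see this, prescribe a point of $-\mathcal U$ and a large variance. After rescaling to variance $1$, the required even moments are close to the Gaussian ones. They can be attained by adding to the Gaussian density a small even polynomial restricted to $[-1,1]$, since the Gram matrix of the monomials is invertible.

By the quantile transform, $Z$ has the law of an odd function of a standard Gaussian $\gamma$. Polynomials in $\gamma$ are dense in $L^{2\nu+2}$. Hence some finite combination $\sum_{l\text{ odd}}a_l\mathrm{He}_l(\gamma)$ of Hermite polynomials also has $\boldsymbol\kappa\in-\mathcal U$.

Finally, put $y_i=\sqrt{2/k}\,c_i$ for $i\le k$. Let $e_l$ be their elementary symmetric polynomials, and let $s_j=\sum_iy_i^j$. As $k\to\infty$, we have $s_1\to\gamma$, $s_2\to1$ and $s_j\to0$ for $j\ge3$, jointly in law and with all moments. Newton's identities
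$$\sum_le_lz^l=\exp\Big(\sum_{j\ge1}(-1)^{j-1}s_jz^j/j\Big)$$
then give the classical limit $l!\,e_l\to\mathrm{He}_l(\gamma)$ in the same sense. For large $k$ we may take $h_0=\sum_la_l\,l!\,e_l$. ∎
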